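# Facets with right-hand side 1 for time-indexed formulations on cycles and networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berghman and Spieksma determined the facets with right-hand side 1 of a time-indexed formulation in which each job occupies consecutive periods on a line. We let the periods be the vertices of a graph, and let each job occupy a connected set. Call the graph *pivoted* if every block has a vertex, its pivot, that lies on all cycles of that block. Under a spare-capacity assumption, we characterize all facet-defining set-packing inequalities with right-hand side 1 on every pivoted graph. On a cycle there can be exponentially many, and we give them in closed form. If the pivots have bounded degree within their blocks, the inequalities can be separated in polynomial time. The class of graphs is best possible: on the subdivisions of any fixed graph that is not pivoted, the characterization fails and separation is NP-complete.

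## 1. Introduction

We study the following scheduling problem. There is a set $J$ of $n\ge2$ jobs and a finite set $T$ of periods. The periods are the vertices of a graph $G$, the *time graph*. Job $j$ must be carried out according to one of its *options* $v\in V_j$. Option $v$ costs $c_v$ and occupies a set $S_v\subseteq T$, its *footprint*, which is connected in $G$ or empty. An option with an empty footprint models rejection of the job. A *schedule* consists of one option per job, with pairwise disjoint footprints.

Let $V$ be the disjoint union of the sets $V_j$, and let $N=|V|$. Put $C_t=\{v\in V:t\in S_v\}$ and $x(K)=\sum_{v\in K}x_v$. The formulation is

$$\min\ \sum_{v\in V}c_vx_v \tag{1}$$

$$x(V_j)=1\qquad\forall j\in J, \tag{2}$$

$$x(C_t)\le1\qquad\forall t\in T, \tag{3}$$

$$x_v\in\{0,1\}\qquad\forall v\in V. \tag{4}$$

Let $P$ be the convex hull of the solutions of (2)–(4). The model of Berghman and Spieksma [1] is the case where $G$ is a path, $V_j=\{j\}\times T$, and $S_{(j,s)}=\{s,\dots,s+p_{j,s}-1\}\cap T$.

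A schedule *avoids* an option $v$ if none of its footprints meets $S_v$. Our statements about facets use the following spare-capacity assumption.

> **(A)** Any three options, not necessarily distinct, are avoided by a common schedule.

Assumption (A) holds when jobs can be rejected. It also follows from the assumption $|T|\ge(n+6)p_{\max}$ made in [1]. Indeed, deleting three footprints leaves at most four runs of periods, of total length at least $(n+3)p_{\max}$. These runs contain $n$ disjoint stretches of length $p_{\max}$.

### 1.1. Motivation and literature

For constant processing times on a line, Sousa and Wolsey [12] introduced a class of inequalities with right-hand side 1. Van den Akker et al. [14] characterized the facets with right-hand side 1 or 2 of the polytope of partial schedules. Waterer et al. [15] identified these as clique and lifted 5-hole inequalities. Berghman and Spieksma [1] allowed time-dependent processing times. Their main result [1, Theorem 6] says that the set-packing facets with right-hand side 1 come from (3) and from the Generalized Sousa–Wolsey (GSW) inequalities. Berghman et al. [2] found further facets for unrelated parallel machines.

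Two extensions are proposed in [1]: a circular set of periods, and jobs that occupy nonconsecutive periods. The time graph covers both. A cycle describes a periodic schedule, and a disjoint union of cycles describes a periodic schedule on unrelated machines. Other graphs describe positions in a network, of which a job blocks a connected part. The complete graph permits arbitrary footprints. The characterization in [1] already fails on a cycle, and we know of no earlier replacement for it.

Without the job constraints (2), our questions concern cliques in intersection graphs. Gavril [7] found maximum cliques in circular-arc graphs by covering them with two cliques and solving a bipartite problem. We use this idea in Section 4. Chaplick et al. [3] treated connected subgraphs of a subdivided graph $H$. They proved that the clique problem is polynomial when $H$ is a cactus, and hard when $H$ has a double triangle as a minor. Their reduction, which follows Francis et al. [6], is the model for ours. Job constraints add conflicts between disjoint footprints, so the algorithms in [3, 7] do not apply directly. Two of our four hardness constructions rely on these extra conflicts.

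### 1.2. Our results

A *block* of $G$ is a maximal 2-connected subgraph, a bridge, or an isolated vertex. A *pivot* of a block is one of its vertices that lies on all of its cycles. We call $G$ *pivoted* if every block has a pivot. Forests, cycles, cacti, and bundles of parallel routes between two junctions are pivoted.

- Under (A), we characterize the set-packing facets with right-hand side 1 on every pivoted graph (Theorem 6). The result of [1] is the case of a path. It extends unchanged to forests, and to no other graph.
- On a cycle of length $m$, again under (A), we describe these facets in closed form. Their number is at most $m4^mn^{\lfloor m/2\rfloor}$, and for even $m$ it can be $(n+2)^{m/2}-n$ (Theorems 7 and 8).
- If the pivots have bounded degree within their blocks, we separate the inequalities in polynomial time and give a compact extended formulation for them (Theorem 9).
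- On the subdivisions of any fixed graph that is not pivoted, the characterization fails, separation is NP-complete, and no compact extended formulation of these inequalities exists (Theorem 12). This settles the complexity of separation for every class of time graphs closed under minors and subdivisions (Corollary 13).

The negative results concern this exact class of inequalities. Theorem 14 shows that, under (A) and for bounded treewidth, a stronger relaxation of polynomial size still exists.

## 2. The pivot inequalities

Two distinct options *conflict* if they belong to the same job or their footprints meet. Otherwise they are *compatible*. A *clique* is a set of pairwise conflicting options, and every clique $K$ gives a valid inequality $x(K)\le1$. A clique is *mixed* if it contains options of at least two jobs. The footprints in a mixed clique are nonempty and lie in one component of $G$.

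For a job $i$ and a nonempty connected set $X\subseteq T$, define

$$Q(i,X)=\{v\in V_i:S_v\cap X\ne\emptyset\}\ \cup\ \{v\notin V_i:X\subseteq S_v\}. \tag{5}$$

We call $x(Q(i,X))\le1$ a *GSW inequality*. Note that $Q(i,\{t\})=C_t$. On a path, $X=\{t_1,\dots,t_2\}$ gives the inequality of that name in [1].

If $G$ is pivoted, fix one pivot in each block. A triple $(r,i,X)$ with $r\in T$ and $i\in J$ is *admissible* if

- $X$ is the component of $G$ containing $r$, or
- $r$ is the pivot of a block $B$, and $X$ is a subtree of the tree $B-r$.

For an admissible triple and a set $U\subseteq C_r$, the *pivot inequality* is

$$x(U)+x\big(\{v\in Q(i,X)\setminus C_r:\ v\text{ conflicts with every }u\in U\}\big)\le1. \tag{6}$$

**Theorem 1.** *The GSW inequalities and the pivot inequalities are valid for $P$.*

**Proof.** Take two options of different jobs in $Q(i,X)$. One of them does not belong to job $i$, so its footprint contains $X$. The other footprint meets $X$. Hence $Q(i,X)$ is a clique. The two sets in (6) are therefore cliques, and by definition they conflict with each other completely. $\square$

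We next decide which cliques give facets. If $K\subseteq V_j$, then (2) turns $x(K)\le1$ into a sum of nonnegativity constraints, and we disregard this trivial case. A *1-facet* is a facet of $P$ defined by $x(K)\le1$, where $K$ contains options of at least two jobs. The following criterion is due to Padberg [10] for node packing; see [15] for partial schedules. We prove it for complete schedules by exchanges of the kind used in [1].

**Theorem 2.** *Assume (A). The inequality $x(K)\le1$ is valid for $P$ if and only if $K$ is a clique. A mixed clique defines a facet if and only if it is maximal. Distinct maximal mixed cliques define distinct facets.*

**Proof.** Suppose that a schedule $\sigma$ avoids the compatible options $u$ and $v$. Write $\sigma[u]$ and $\sigma[u,v]$ for the schedules obtained by substituting these options for those that $\sigma$ uses for the same jobs. By (A), any two compatible options thus occur in a common schedule. This proves the first statement.

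Let $K$ be a mixed clique, and let $\Phi=\{x\in P:x(K)=1\}$. We use the following observation.

> $(*)$ A schedule that avoids two options of different jobs in $K$ contains no member of $K$.

It holds because the footprint of each member of $K$ meets one of the two footprints. In particular, $\Phi\ne P$, and $V_j\setminus K\neq\emptyset$ for every $j$.

Suppose that $K\cup\{v\}$ is a clique for some $v\notin K$. Then $\Phi$ lies in the proper face $x_v=0$. Applying $(*)$ to $K\cup\{v\}$ gives a schedule in that face but not in $\Phi$. So $\Phi$ is not a facet.

Now let $K$ be maximal, and let $\pi x=\pi_0$ hold on $\Phi$.

First, take $u,u'\in K\cap V_j$ and a schedule $\sigma$ avoiding both. Comparing $\sigma[u]$ with $\sigma[u']$ shows that $\pi$ has a constant value $\delta_j$ on $K\cap V_j$.

Second, take $v,v'\in V_j\setminus K$. By maximality, some $u\in K$ is compatible with $v$, and some $u'\in K$ is compatible with $v'$. Let $\sigma$ avoid $u,u',v$, and let $z$ be its option for job $j$. Comparing $\sigma[u]$ with $\sigma[u,v]$ gives $\pi_z=\pi_v$. The options $z$ and $u'$ are compatible. Let $\sigma'$ avoid $u',z,v'$. Comparing $\sigma'[u',z]$ with $\sigma'[u',v']$ gives $\pi_z=\pi_{v'}$. So $\pi$ has a constant value $\gamma_j$ on $V_j\setminus K$.

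Third, take $u\in K\cap V_i$ and $u'\in K\cap V_j$ with $i\ne j$, and let $\sigma$ avoid both. By $(*)$, comparing $\sigma[u]$ with $\sigma[u']$ gives $\delta_i-\gamma_i=\delta_j-\gamma_j$. Call this common value $\zeta$.

It follows that $\pi x=\sum_j\gamma_jx(V_j)+\zeta x(K)$. Hence $\dim\Phi\ge N-n-1\ge\dim P-1$, and $\Phi$ is a facet.

Finally, let $K'\neq K$ be another maximal mixed clique, and take $v\in K\setminus K'$. Let $\sigma$ avoid $v$ and two options of different jobs in $K'$. Then $\sigma[v]$ satisfies $x(K)=1$ and $x(K')=0$. $\square$

Maximality must be checked even for (3). For two jobs of lengths 1 and 2 on a path, the clique $C_1$ can be extended by starting the short job in period 2. Such cases are overlooked in [1, Theorem 4], which we do not use.

It remains to find the maximal mixed cliques. We use the Helly property: pairwise intersecting subtrees of a tree have a common vertex.

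**Lemma 3.** *Let $K$ contain options of at least two jobs. Assign to each $v\in K$ a nonempty subtree $R_v$ of a forest, so that subtrees of different jobs always meet. Then there are a job $i$ and a nonempty subtree $X$ such that $R_v$ meets $X$ for $v\in K\cap V_i$, and $R_v$ contains $X$ for $v\in K\setminus V_i$.*

**Proof.** All the subtrees lie in one tree. If they pairwise intersect, let $X$ consist of a common vertex.

Otherwise two of them, $R_u$ and $R_{u'}$, are disjoint, and they belong to the same job $i$. Every $R_w$ with $w\in K\setminus V_i$ meets both, so it contains the shortest path between them. Hence $X=\bigcap_{w\in K\setminus V_i}R_w$ is a nonempty subtree. For $v\in K\cap V_i$, the subtree $R_v$ and the subtrees $R_w$ pairwise intersect. By the Helly property, $R_v$ meets $X$. $\square$

**Lemma 4.** *For every mixed clique $K$, at least one of the following holds.*

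1. *$K\subseteq V_i\cup C_t$ for some job $i$ and period $t$.*
2. *There is a block $B$ such that the sets $S_v\cap B$, $v\in K$, are nonempty and connected, and any two of them that belong to different jobs meet.*

**Proof.** Consider the component of $G$ that contains the footprints. Form the tree whose nodes are its periods and its blocks, with each period joined to the blocks containing it. For $v\in K$, let $\hat S_v$ consist of $S_v$ and all blocks meeting $S_v$. This is a subtree.

Suppose that $\hat S_u$ and $\hat S_{u'}$ are disjoint. Then $u$ and $u'$ belong to the same job $i$. The shortest path between these subtrees has two distinct blocks as its ends, so it contains a period $t$. For $w\in K\setminus V_i$, the subtree $\hat S_w$ meets both subtrees and thus contains $t$. This gives case 1.

Otherwise the subtrees have a common node, which we may take to be a block $B$. A path of $G$ between two vertices of $B$ stays in $B$, so each $S_v\cap B$ is connected. Suppose that $S_u$ and $S_v$ share a period outside $B$. All paths from that period to $B$ first enter $B$ at the same vertex, and this vertex lies in both footprints. This gives case 2. $\square$

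**Theorem 5.** *Suppose that every block of $G$ can be made acyclic by deleting at most $k$ vertices. Then every mixed clique is contained in the union of one set $Q(i,X)$ and at most $k$ sets $C_r$. If $G$ is pivoted, every mixed clique is contained in $C_r\cup Q(i,X)$ for some admissible triple $(r,i,X)$.*

**Proof.** For $k=0$, apply Lemma 3 to the footprints. Let $k\ge1$, let $K$ be a mixed clique, and let $X_0$ be the component containing its footprints. Note that $K\cap V_i\subseteq Q(i,X_0)$ for every $i$. In case 1 of Lemma 4, we therefore have $K\subseteq C_t\cup Q(i,X_0)$.

In case 2, choose a set $R$ of at most $k$ vertices of $B$ such that $B-R$ is a forest. For the statement about pivoted graphs, let $R$ consist of the pivot. Put $K'=K\setminus\bigcup_{r\in R}C_r$. If $K'\subseteq V_i$ for some $i$, then $K'\subseteq Q(i,X_0)$. Otherwise, apply Lemma 3 to the subtrees $S_v\cap B$, $v\in K'$, of $B-R$. It gives $K'\subseteq Q(i,X)$ for a subtree $X$ of $B-R$. In the pivoted case, each of the triples found is admissible. $\square$

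**Theorem 6.** *Assume (A).*

*(a) If $G$ is a forest, the 1-facets are exactly the facets given by GSW inequalities whose support is a maximal mixed clique.*

*(b) If $G$ is pivoted, the 1-facets are exactly the facets given by pivot inequalities whose support is a maximal mixed clique.*

**Proof.** By Theorem 2, it suffices to show that each maximal mixed clique $K$ is such a support. In (a), Theorem 5 gives $K\subseteq Q(i,X)$, and maximality gives equality. In (b), Theorem 5 gives $K\subseteq C_r\cup Q(i,X)$ for an admissible triple. With $U=K\cap C_r$, the support of (6) is a clique containing $K$, so it equals $K$. $\square$

Part (a) fails on every graph that contains a cycle. Cut the cycle at three vertices into three paths, each including its ends. Assign the paths to three jobs that can also be rejected. The three paths form a maximal mixed clique. Any two of them meet only in a vertex that the third misses, so no $Q(i,X)$ contains this clique.

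## 3. The circular inequalities

Let $G$ be a cycle on $T=\mathbb Z/m\mathbb Z$. Since a mixed clique lies in one component, the description below also applies to each cycle in a disjoint union.

New facets require long footprints. If all footprints have at most $p\le m/4$ periods, then those of a mixed clique lie within $4p-3<m$ consecutive periods, and Lemma 3 applies. For longer footprints, (A) can be ensured by rejection or by the presence of other machines.

For integers $s<e\le s+m$, the *arc* $[s,e)$ consists of the periods $s,\dots,e-1$, taken modulo $m$. It is *proper* if $e<s+m$, and then its complement is $[e,s+m)$. A *threshold function* is a nondecreasing map $f:\mathbb Z\to\mathbb Z$ such that, for all $s$,

$$f(s+m)=f(s)+m,\qquad s<f(s)\le s+m,\qquad f(f(s))>s+m.$$

The arc $[s,e)$ is *long* if $e\ge f(s)$. A proper arc is *balanced* if neither it nor its complement is long. An *owner map* for $f$ is a map $\iota:T\to J$ with $\iota(s)=\iota(e)$ for every balanced arc $[s,e)$. The *circular inequality* of $(f,\iota)$ is

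$$\sum_{v:\ S_v\text{ long}}x_v\ +\sum_{[s,e)\text{ balanced}}\ \ \sum_{v\in V_{\iota(s)}:\ S_v=[s,e)}x_v\ \le\ 1. \tag{7}$$

Thus a long arc counts for every job, and a balanced arc counts only for the owner of its ends.

**Theorem 7.** *On a cycle, the circular inequalities are valid for $P$. Under (A), the 1-facets are exactly the facets given by circular inequalities whose support is a maximal mixed clique.*

**Proof.** We start with validity. Since $f$ is nondecreasing, every arc that contains a long arc is long. Let $[s,e)$ be disjoint from a long arc. Then its complement is long, so $[s,e)$ is not balanced, and $f(e)\le s+m$. Nor is $[s,e)$ long, since that would give $f(f(s))\le f(e)\le s+m$. So a long arc meets every long or balanced arc.

Next, take disjoint balanced arcs $[s,e)$ and $[s',e')$, with $s<e\le s'<e'\le s+m$. The arc $[s,s')$ lies in the complement of $[s',e')$, and $[s',s+m)$ lies in the complement of $[s,e)$. Neither is long, so $[s,s')$ is balanced and $\iota(s)=\iota(s')$. Hence the support of (7) is a clique.

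Conversely, let $K$ be a maximal mixed clique. Consider families of pairs (job, arc) in which the arcs of different jobs always meet. The options in $K$ give such a family. Extend it to a maximal family $K^*$, allowing pairs that are not options of the instance. For an arc $A$, let $J(A)=\{j:(j,A)\in K^*\}$.

By maximality, $J(T)=J$, and $A\subseteq A'$ implies $J(A)\subseteq J(A')$. For a proper arc $A$ with complement $\bar A$, maximality also gives

$$j\in J(A)\iff J(\bar A)\subseteq\{j\}.$$

Apply this to both $A$ and $\bar A$. It follows that $(J(A),J(\bar A))$ equals $(J,\emptyset)$, $(\emptyset,J)$, or $(\{j\},\{j\})$ for some job $j$.

Let $f(s)$ be the least $e>s$ with $J([s,e))=J$. Then $f(s)\le s+m$ and $f(s+m)=f(s)+m$. Monotonicity of $J(\cdot)$ shows that $f$ is nondecreasing. If $f(f(s))\le s+m$, then $[s,f(s))$ and $[f(s),f(f(s)))$ are disjoint arcs that both occur with every job. This is impossible because $n\ge2$. So $f$ is a threshold function. Its long arcs are those with $J(A)=J$, and its balanced arcs are those with $|J(A)|=1$.

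Balanced arcs starting at $s$ are nested, so they all have the same job. Let $\iota(s)$ be this job, or any job if no balanced arc starts at $s$. A balanced arc $[s,e)$ has the same job as its complement $[e,s+m)$. Thus $\iota$ is an owner map. The support of (7) contains $K$, and hence equals $K$. Theorem 2 completes the proof. $\square$

On a path, Theorem 6 leaves at most $n|T|^2$ 1-facets. On a cycle the number can be much larger.

**Theorem 8.** *Under (A), an instance on a cycle of length $m$ has at most $m4^mn^{\lfloor m/2\rfloor}$ 1-facets. For even $m\ge4$, some instance with equal processing times and rejection has exactly $(n+2)^{m/2}-n$.*

**Proof.** A threshold function is determined by $f(0)\in\{1,\dots,m\}$ and by $m$ nonnegative increments with sum $m$. So there are at most $m4^m$ threshold functions. Given $f$, join $s$ to $e$ whenever $[s,e)$ is balanced. An owner map is constant on each component of the resulting graph. Only components with at least two vertices affect (7), and there are at most $\lfloor m/2\rfloor$ of them.

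For the second statement, give each job a rejection option and all $m$ arcs of length $m/2$. Two such arcs are disjoint exactly when their starts are antipodal. A maximal clique among the non-rejection options therefore makes an independent choice for each of the $m/2$ antipodal pairs of starts. It takes all jobs at the first start, all jobs at the second, or one job at both. Of the resulting $(n+2)^{m/2}$ cliques, exactly $n$ are not mixed. Now apply Theorem 2. $\square$

## 4. Separation of pivot inequalities

The separation problem is the following.

> INPUT: an instance with its time graph, and a rational vector $x\ge0$ satisfying (2) and (3).
>
> QUESTION: is there a clique $K$ with $x(K)>1$?

A violated clique is mixed, and it stays violated when extended to a maximal clique. Under (A), the question is thus whether $x$ violates a 1-facet.

Let $P_1$ be the set of all $x\ge0$ that satisfy (2) and all clique inequalities. For a pivoted graph, let $\Delta\ge1$ bound the degree of each pivot within its block. We can take $\Delta=1$ for forests, and $\Delta=2$ for cycles and cacti.

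**Algorithm 1** (separation on a pivoted graph). For each admissible triple $(r,i,X)$:

1. Form the bipartite graph with sides $C_r$ and $Q(i,X)\setminus C_r$, whose edges are the compatible pairs.
2. Find a stable set $K$ of this graph that maximizes $x(K)$.
3. If $x(K)>1$, return a maximal clique containing $K$.

If nothing is returned, report that $x\in P_1$.

**Theorem 9.** *If $G$ is pivoted, Algorithm 1 solves the separation problem with at most $2n|T|^\Delta$ minimum cut computations, each on at most $N+2$ nodes. Moreover, $P_1$ has an extended formulation of size $O(n|T|^\Delta N^2)$.*

**Proof.** Both sides of the bipartite graph are cliques. Its stable sets are therefore exactly the cliques contained in $C_r\cup Q(i,X)$. By Theorem 5, the algorithm finds a violated clique whenever one exists. A maximum-weight stable set in a bipartite graph is the complement of a minimum-weight vertex cover, which one minimum cut computation finds.

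There are $n|T|$ admissible triples of the first kind. For the second kind, let $B$ be a block with pivot $r$. Each leaf of $B-r$ is adjacent to $r$, so $B-r$ has at most $\Delta$ leaves. Each of its subtrees is then spanned by at most $\Delta$ vertices, so there are at most $(|B|-1)^\Delta$ subtrees. Since $\sum_B(|B|-1)\le|T|$, there are at most $n|T|^\Delta$ triples of the second kind.

For the extended formulation, start from (2) and $x\ge0$. For each admissible triple, introduce variables $y_{uv}\ge0$ on the edges of its bipartite graph, and impose

$$\sum_v y_{uv}\le x_u,\qquad \sum_u y_{uv}\le x_v,\qquad x\big(C_r\cup Q(i,X)\big)-\sum_{uv}y_{uv}\le1. \tag{8}$$

By the max-flow min-cut theorem, the maximum of $\sum y_{uv}$ under the first two families equals the minimum weight of a vertex cover. So (8) is solvable exactly when every clique in $C_r\cup Q(i,X)$ has weight at most 1. By Theorem 5, the projection of the whole system is $P_1$. $\square$

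## 5. Time graphs that are not pivoted

We need three small multigraphs:

- the complete graph $K_4$;
- the *double triangle* $D$, a triangle with every edge doubled;
- the *ladder* $L$, with double edges $ab$ and $cd$ and single edges $ac$ and $bd$.

Parallel edges are kept when taking these minors. The next lemma is a block version of the obstruction set of Dinneen et al. [4] for graphs with a one-vertex feedback set. We include a proof.

**Lemma 10.** *A graph that is not pivoted has $K_4$, $D$ or $L$ as a minor.*

**Proof.** Take an ear decomposition of a block without a pivot, starting from a cycle. Let $B$ be the first graph in the decomposition that has no pivot, and let $r$ be a pivot of its predecessor. The last ear does not end at $r$, since otherwise $r$ would be a pivot of $B$. So $B-r$ is connected and has exactly one cycle $Z$.

Deleting the edges of $Z$ splits $B-r$ into trees, one for each vertex of $Z$. Let $W$ be the set of vertices of $Z$ whose trees contain a neighbor of $r$. As $B$ is 2-connected, $|W|\ge2$. If $|W|\ge3$, then $B$ has a $K_4$ minor. Let $W=\{w,w'\}$. If $r$ has at least two neighbors in each of the two trees, then $B$ has a $D$ minor.

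Otherwise we may assume that $r$ has only one neighbor in the tree of $w'$. Since $w$ is not a pivot, some cycle $Z'$ misses $w$. This cycle contains $r$, and one of the two neighbors of $r$ on $Z'$ lies in the tree of $w$. The path $Z'-r$ misses $w$, so it cannot leave that tree. Hence $Z$ and $Z'$ are disjoint. By Menger's theorem they are joined by two disjoint paths, which gives an $L$ minor. $\square$

Let $F$ be a graph with at least one edge. Orient each edge $e$ from a tail $\tau(e)$ to a head $\eta(e)$. For even $\ell$, obtain $F_\ell$ by replacing each edge $e$ with a path $\tau(e),e_1,\dots,e_\ell,\eta(e)$. As observed by Poljak [11], the stability numbers satisfy $\alpha(F_\ell)=\alpha(F)+\ell|E(F)|/2$.

An instance *encodes* $F_\ell$ if every job has one rejection option, the other options are the vertices of $F_\ell$, and two of these are compatible exactly when they are adjacent in $F_\ell$. Such an instance satisfies (A). Its cliques without rejection options are the stable sets of $F_\ell$.

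**Lemma 11.** *Let $H$ be a fixed graph that is not pivoted. For some $\ell\in\{2,4,6\}$, one can construct from any $F$, in polynomial time, an instance on a subdivision of $H$ that encodes $F_\ell$. Likewise, $F_2$ can be encoded on a subdivision of $K_{2,q+2}$, where $q=|V(F)|$. In both cases $N+|T|=O(|V(F)|+|E(F)|)$.*

**Proof.** We first construct footprints in a multigraph $M$ whose edges are real intervals.

Identify the vertices $z$ and edges $e$ of $F$ with distinct rational numbers in $(0,1)$. Write $\tau=\tau(e)$, $\eta=\eta(e)$ and $\bar\lambda=1-\lambda$. View an edge $ab$ of $M$ as the interval $(0,2)$, running from $a$ to $b$. Let $ab^{<\lambda}$ and $ab^{>\lambda}$ denote its parts $(0,\lambda)$ and $(\lambda,2)$. Then $ab^{<\lambda}$ and $ab^{>\mu}$ are disjoint exactly when $\lambda\le\mu$.

For a double edge with copies $ab$ and $\widetilde{ab}$, put

$$[ab]^{<\lambda}=ab^{<\lambda}\cup\widetilde{ab}^{\,<\bar\lambda},\qquad [ab]^{>\mu}=ab^{>\mu}\cup\widetilde{ab}^{\,>\bar\mu}.$$

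These two sets are disjoint exactly when $\lambda=\mu$. This test comes from [3, 6].

In the tables below, each footprint is the union of the listed vertices, whole edges and parts of edges. All starred options belong to one job, and every other option has a job of its own. Each footprint is connected. Two options in the same row conflict, since they share a vertex of $M$ or a job. We must check two further properties:

- options in rows that are not cyclically consecutive always conflict;
- options in cyclically consecutive rows are compatible exactly when they are adjacent in $F_\ell$.

*Case $M=D$, $\ell=2$.* This is the construction of [3].

| Option | Footprint |
|---|---|
| $z$ | $a,\ [ab]^{<z},\ [ac]^{<z}$ |
| $e_1$ | $b,\ [ab]^{>\tau},\ [bc]^{<e}$ |
| $e_2$ | $c,\ [bc]^{>e},\ [ac]^{>\eta}$ |

Any two rows are consecutive and use exactly one double edge in common. The test on that edge gives the required relation.

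*Case $M=K_4$, $\ell=4$.*

| Option | Footprint |
|---|---|
| $z$ | $a,\ ab^{<1+\bar z},\ ac^{<z},\ ad^{<\bar z}$ |
| $e_1$ | $b,\ c,\ bc,\ ab^{>1+\bar\tau},\ ac^{>\tau},\ bd^{<e},\ cd^{<\bar e}$ |
| $e_2$ | $a,\ d,\ ad,\ bd^{>e},\ cd^{>\bar e},\ ab^{<e}$ |
| $e_3$ | $b,\ ab^{>e},\ bd^{<e},\ bc^{<\bar e}$ |
| $e_4$ | $c,\ d,\ cd,\ bd^{>e},\ bc^{>\bar e},\ ac^{>\eta},\ ad^{>\bar\eta}$ |

The rows $z$ and $e_3$ always meet at the point 1 of $ab$. Every other nonconsecutive pair of rows shares a vertex. The parts of $e_1$ and $e_2$ on $ab$ never meet. Apart from this, the five consecutive pairs, starting with $(z,e_1)$, have in common the edges

$$\{ab,ac\},\quad\{bd,cd\},\quad\{ab,bd\},\quad\{bd,bc\},\quad\{ac,ad\}.$$

In each pair, disjointness on the two edges amounts to two opposite weak inequalities between the relevant labels. So the footprints are disjoint exactly when $z=\tau$, when the edge labels agree, or when $z=\eta$, as required.

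*Case $M=L$, $\ell=6$.*

| Option | Footprint |
|---|---|
| $z^*$ | the interval $(z,1+z)$ of $\widetilde{ab}$ |
| $e_1$ | $a,\ b,\ c,\ ab,\ ac,\ \widetilde{ab}^{\,<\tau},\ \widetilde{ab}^{\,>1+\tau},\ [cd]^{<e}$ |
| $e_2^*$ | $d,\ [cd]^{>e}$ |
| $e_3$ | $a,\ c,\ ac,\ \widetilde{ab}^{\,<1},\ [cd]^{<e}$ |
| $e_4$ | $b,\ d,\ bd,\ \widetilde{ab}^{\,>1},\ [cd]^{>e}$ |
| $e_5^*$ | $c,\ [cd]^{<e}$ |
| $e_6$ | $a,\ b,\ d,\ ab,\ bd,\ \widetilde{ab}^{\,<\eta},\ \widetilde{ab}^{\,>1+\eta},\ [cd]^{>e}$ |

The rows $z$, $e_2$ and $e_5$ conflict through their common job. Row $z$ meets rows $e_3$ and $e_4$ on $\widetilde{ab}$. The odd rows share $c$, and the even rows share $d$. Rows $e_1$ and $e_4$ share $b$, and row $e_6$ shares $a$ with rows $e_1$ and $e_3$. This covers all nonconsecutive pairs.

Consecutive rows among $e_1,\dots,e_6$ can meet only on the double edge $cd$, where the test applies. Finally, the footprint of $z$ misses that of $e_1$ exactly when $z=\tau$, and it misses that of $e_6$ exactly when $z=\eta$.

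*Case of parallel edges, $\ell=2$.* Let $M$ consist of a double edge $ab$ and a further edge $g_z$ from $a$ to $b$ for each vertex $z$ of $F$.

| Option | Footprint |
|---|---|
| $z^*$ | the interval $(\tfrac12,\tfrac32)$ of $g_z$ |
| $e_1$ | $a,\ [ab]^{<e}$, and $g_z^{<1}$ for all $z\ne\tau$ |
| $e_2$ | $b,\ [ab]^{>e}$, and $g_z^{>1}$ for all $z\ne\eta$ |

Here $z$ misses $e_1$ exactly when $z=\tau$, and misses $e_2$ exactly when $z=\eta$. The last two rows can meet only on the double edge, where the test applies.

We now discretize. On each edge, list 0, 2 and all interval ends that occur, and place a subdivision vertex between every two consecutive values. Replace each footprint by the vertices it contains. All intervals are open, so this preserves both connectedness and intersections. In the last case we obtain a subdivision of $K_{2,q+2}$.

For the graph $H$, Lemma 10 gives a minor $M\in\{K_4,D,L\}$. So $H$ has disjoint connected branch sets for the vertices of $M$, and distinct edges for the edges of $M$. Subdivide these edges as above. In each footprint, replace every vertex of $M$ by its branch set. Connectedness and intersections are again preserved. Finally, give every job a rejection option. $\square$

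**Theorem 12.** *Let $H$ be a fixed graph that is not pivoted. Consider instances on subdivisions of $H$ that satisfy (A).*

*(a) In some instance, there is a 1-facet whose support is contained in no set $C_r\cup Q(i,X)$.*

*(b) The separation problem is NP-complete.*

*(c) For an infinite family of instances, every extended formulation of $P_1$ has $2^{\Omega(N^{1/4})}$ inequalities.*

*Statements (b) and (c) also hold on subdivisions of the graphs $K_{2,d}$, with $d$ unbounded.*

**Proof.** (a) Encode $F_\ell$, where $F$ consists of $h$ disjoint triangles. Then $F_\ell$ consists of $h$ cycles of odd length $c=3(\ell+1)$. Choosing one vertex from each cycle gives $c^h$ cliques of the instance.

A set $C_r\cup Q(i,X)$ is a union of two stable sets of $F_\ell$, so it omits a vertex of every cycle. It therefore contains at most $(c-1)^h$ of these cliques. A connected set meets each subdivided edge of $H$ in at most two paths. So the number of triples $(r,i,X)$ is polynomial in $h$.

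For large $h$, one of the $c^h$ cliques is thus contained in no set $C_r\cup Q(i,X)$. It is mixed, since otherwise it would lie in $Q(i,X)$ with $X$ a component of $G$. Any maximal clique containing it gives the required 1-facet.

(b) Membership in NP is clear. Deciding whether $\alpha(F_\ell)>\kappa$ for a given positive integer $\kappa$ is NP-hard. Encode $F_\ell$. If some $V_j$ or $C_t$ has more than $\kappa$ non-rejection options, the answer is yes, and we output a fixed yes-instance. Otherwise, put $x_v=1/\kappa$ on all non-rejection options, and use the rejection options to satisfy (2). This vector is nonnegative and satisfies (3). It violates a clique inequality exactly when $\alpha(F_\ell)>\kappa$.

(c) Fiorini et al. [5] give graphs $F$ on $q$ vertices for which every extended formulation of the stable set polytope $\mathrm{STAB}(F)$ has $2^{\Omega(\sqrt q)}$ inequalities. Encode $F_\ell$, so that $N=O(q^2)$. Dropping the rejection variables projects $P_1$ onto

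$$P'=\{x\ge0:\ x(I)\le1\text{ for every stable set }I\text{ of }F_\ell\}.$$

By antiblocking duality,

$$\mathrm{STAB}(F_\ell)=\{y\ge0:\ \max_{x\in P'}y\cdot x\le1\}.$$

Suppose that $P_1$ has an extended formulation with $s$ inequalities. Replacing the maximum by its linear programming dual, as in Martin [9], gives an extended formulation of $\mathrm{STAB}(F_\ell)$ with at most $s+N+1$ inequalities.

Consider the face of $\mathrm{STAB}(F_\ell)$ on which $y_{e_1}+y_{e_2}=\dots=y_{e_{\ell-1}}+y_{e_\ell}=1$ for all $e$. A stable set in this face cannot contain both ends of an edge of $F$. Conversely, every stable set of $F$ extends to one in this face. So the face projects onto $\mathrm{STAB}(F)$, and $s+N+1\ge2^{\Omega(\sqrt q)}$.

The proofs of (b) and (c) use only the encoding, so they apply to $K_{2,d}$ as well. $\square$

**Corollary 13.** *Let $\mathcal G$ be a class of graphs closed under minors and subdivisions. If every graph in $\mathcal G$ is pivoted and some $K_{2,d}$ is not in $\mathcal G$, then separation on $\mathcal G$ takes polynomial time. Otherwise it is NP-complete.*

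**Proof.** Suppose that a pivot $r$ has at least $d$ neighbors in its block $B$. Subdividing the edges at $r$ and contracting $B-r$ gives a $K_{2,d}$ minor. In the first case we may therefore take $\Delta=d$ in Theorem 9. The second case follows from Theorem 12. $\square$

Hardness for $P_1$ does not rule out tractable relaxations that are stronger than $P_1$. The theta body is a semidefinite example [8]. We close with a linear one, which also covers larger right-hand sides. Its proof adapts the greedy rule for job interval selection [13].

**Theorem 14.** *Let $G$ have treewidth at most $w$, and let $k\ge1$. Suppose that any $k+1$ or fewer pairwise compatible options extend to a schedule; for $k\le2$ this follows from (A). Then there is a linear system of size $(N+|T|)^{O(k(w+1))}$ whose projection contains $P$ and satisfies every valid inequality $ax\le k$ with nonnegative integer coefficients.*

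**Proof.** Let $Y$ be a union of at most $k$ sets $V_j$ and at most $k(w+1)$ sets $C_t$. Let $P_Y$ be the convex hull of the sets of pairwise compatible options in $Y$. Each such set has at most $k(w+2)$ elements, so $P_Y$ has at most $(N+1)^{k(w+2)}$ vertices. For every $Y$, require the restriction of $x$ to $Y$ to be a convex combination of these vertices. This system has the stated size and is satisfied by $P$.

Let $W$ be the support of $a$. It contains no $k+1$ pairwise compatible options. Root a tree decomposition of width at most $w$. The bags meeting a nonempty footprint form a subtree, whose highest bag we call the *top* of the option.

We empty $W$ greedily. While some remaining option has an empty footprint, select it and delete all options of its job. After that, repeatedly select an option $v$ with a deepest top. Delete all options of its job, and all options whose footprint meets that top. A remaining footprint that meets $S_v$ also meets the top of $v$, because its own top is no deeper. So the selected options are pairwise compatible, and there are at most $k$ steps. Hence $W\subseteq Y$ for one of the sets $Y$ above.

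If $I\subseteq Y$ is pairwise compatible, then $I\cap W$ has at most $k$ elements and extends to a schedule. Thus $a(I)\le k$, and $ax\le k$ is valid for $P_Y$. $\square$
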